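# Sharp Contraction–Mixing Conditions for the Diffusion Mean in Linear Multi-Rate Distributed Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed Kalman filter that diffuses information matrices may combine its estimates by an arithmetic average, the diffusion mean. Abooshahab and Hovd (2026) bound the resulting error under a contraction–mixing condition and ask whether collective detectability alone suffices. We show that it does not, even for two individually observable nodes, and determine how far the condition can be weakened. The setting is a linear time-varying model with bounded coefficients that is collectively detectable with no invisible subspace. Suppose that each prediction contracts the squared error, in the information metric, by $1-\gamma$, and that the information matrices lie within a ratio $\kappa=(1+s)/(1-s)$. The known condition requires $\gamma>2s/(1+s)$. If the ratio constrains only the matrices being fused, and sampling ticks are at least $m$ apart, the exact worst-case threshold is $(1-\gamma)^m=1-s^2$. If the ratio bounds the eigenvalues at every stage of the filter, the critical $\gamma$ is cubic: it lies between $s^3/20$ and $40s^3$. In this second setting, the condition on $\gamma$ can be dropped for scalar states precisely when $\kappa\le3/2$, and for complete graphs with common weights precisely when $\kappa\le2$.

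**Keywords:** Kalman filtering; distributed filtering; sensor fusion; multi-rate systems; stability thresholds

## 1. Introduction

In a sensor network without a fusion center, every node must reconcile its estimate with those of its neighbours. The simplest way is to average them with fixed scalar weights, as in diffusion Kalman filtering (Cattivelli and Sayed, 2010). Each local filter, however, contracts its error in its own metric. Averaging errors that are small in different metrics can undo this contraction.

Weighting the estimates by their information matrices removes the difficulty. This *information mean* is stable under collective observability (Battistelli and Chisci, 2014), including for time-varying and periodic models (Hu et al., 2025). For scalar weights, the known criteria concern the stacked network error. They include the sufficient conditions of Matei and Baras (2012) and the Kronecker-product observability tests surveyed by Doostmohammadian et al. (2026). Talebi et al. (2021, Theorem 1) state that collective detectability, with stabilizability and primitive weights, always yields stabilizing gains.

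Abooshahab and Hovd (2026), cited below as AH, study both means on a shared covariance recursion in a multi-rate unscented filter. For the arithmetic *diffusion mean* they assume $\kappa\rho_{\rm loc}<1$. Here $\rho_{\rm loc}$ is a local contraction factor, and $\kappa$ is the ratio of the upper and lower information bounds. They leave open whether this assumption can be removed.

A bare counterexample is easy to find: a scalar plant with pole $F$ defeats a sensorless node whose self-weight exceeds $1/|F|$. Such an example says nothing about observable nodes or nearly equal information matrices. The substantial question is how much contraction a given $\kappa$ requires. To our knowledge, no matching upper and lower bounds were available.

We give four results for linear models under the standing assumptions of AH with no invisible subspace. First, we construct two individually observable nodes for which no choice of gains stabilizes the diffusion mean. This answers the question of AH and contradicts the statement of Talebi et al. Second, when $\kappa$ constrains only the matrices being fused, the mixing factor $\kappa$ can be replaced by $(\kappa+1)^2/(4\kappa)$, and by nothing smaller. It is paid once per sampling tick. The one-step inequality is the matrix Kantorovich inequality (Marshall and Olkin, 1990). What is new is that a Kalman filter can come arbitrarily close to equality at every sampling tick. Third, when $\kappa$ bounds all stages of the filter, as in AH, the required contraction is of order $(\kappa-1)^3$ as $\kappa\to1$. Fourth, under the same bounds we find the largest $\kappa$ for which no condition is needed: $3/2$ for scalar states and $2$ for complete graphs with common weights.

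Section 2 sets up the filter and Section 3 gives the two-node network. Section 4 states the thresholds, which Section 5 compares and Section 6 illustrates. Section 7 closes the paper. Auxiliary lemmas and proofs are in Appendices A and B.

***Mathematical Notation:*** The Loewner order is written $\preceq$. The Euclidean and spectral norms are $|\cdot|$ and $\|\cdot\|$. For a random vector $Y$, $\|Y\|_2=(\mathsf E|Y|^2)^{1/2}$ and $\operatorname{Var}Y=\mathsf E|Y-\mathsf EY|^2$. The inverse of a covariance $P$ is written $\Omega$, with the same indices.

## 2. Problem Formulation

### 2.1. The filter and standing assumptions

On the base grid, the plant and the sensor at node $l$ are

$$x_{n+1}=F_nx_n+w_n,\qquad y_{l,n}=H_{l,n}x_n+\nu_{l,n}.$$

The matrices are deterministic, and $H_{l,n}=0$ when node $l$ does not sample. The initial state and the zero-mean noises are independent Gaussians with covariances $P_0\succ0$, $Q_n$ and $R_{l,n}$. Put $J_{l,n}=H_{l,n}^\top R_{l,n}^{-1}H_{l,n}$. A *sampling tick* is a tick at which some node samples.

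The weights $c_{j,l}$ are positive on the neighbourhood $\mathcal N_l\ni l$, vanish elsewhere, and satisfy $\sum_jc_{j,l}=1$. For this model, the covariance recursion of Algorithm 3 of AH is

$$P^-_{l,n}=F_{n-1}P_{l,n-1}F_{n-1}^\top+Q_{n-1},\qquad \Omega^+_{l,n}=\Omega^-_{l,n}+J_{l,n},\qquad \Omega_{l,n}=\sum_jc_{j,l}\Omega^+_{j,n}. \tag{1}$$

Every node starts from the prior $(\mathsf Ex_0,P_0)$. At each tick, node $j$ computes its local Kalman estimate $\psi_{j,n}$, and node $l$ adopts the diffusion mean $\hat x_{l,n}=\sum_jc_{j,l}\psi_{j,n}$.

**Assumption 1.** The matrices $F_n^{\pm1}$, $Q_n^{\pm1}$, $R_{l,n}^{\pm1}$ and $H_{l,n}$ are uniformly bounded. There are $N\ge1$ and $\beta>0$ such that, for all $l$ and all $n\ge N$,

$$\sum_{k=n-N+1}^n\Phi_{n,k}^{-\top}\Big(\sum_{j\in\mathcal N_l}J_{j,k}\Big)\Phi_{n,k}^{-1}\succeq\beta I,\qquad \Phi_{n,k}=F_{n-1}\cdots F_k .$$

This is the one-hop collective detectability of AH with trivial invisible subspace. It is assumed for all linear models below, and all our examples satisfy it. By Theorem 3 of AH the fused covariances are then uniformly bounded above and below. The same follows for the other covariances in (1).

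Without noise, the local and fused errors obey

$$e^+_{j,n}=P^+_{j,n}\Omega^-_{j,n}F_{n-1}e_{j,n-1},\qquad e_{l,n}=\sum_jc_{j,l}e^+_{j,n}. \tag{2}$$

We measure them by $W_n=\max_le_{l,n}^\top\Omega_{l,n}e_{l,n}$. The filter is *stable* if (2) is uniformly exponentially stable. The noises enter through bounded matrices, so a stable filter has exponentially bounded mean-square error. The filter *diverges* if $\sum_l\mathsf E|x_n-\hat x_{l,n}|^2$ grows at least exponentially.

### 2.2. Contraction and mixing parameters

**Definition 1.** Let $\gamma,s\in(0,1)$ and $\kappa=(1+s)/(1-s)$. Each property below is required for all nodes and all sufficiently large $n$. The filter has

- *margin* $\gamma$ if $Q_{n-1}\succeq\gamma P^-_{l,n}$;
- *spread* $s$ if there are matrices $M_n\succ0$ with $(1-s)M_n\preceq\Omega^+_{l,n}\preceq(1+s)M_n$;
- *band* $s$ if there is a constant $p>0$ such that $\Omega^-_{l,n}$, $\Omega^+_{l,n}$ and $\Omega_{l,n}$ all lie between $pI$ and $\kappa pI$.

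Band $s$ implies spread $s$, and Assumption 1 guarantees some positive margin. Margin $\gamma$ is equivalent to the contraction

$$F_{n-1}^\top\Omega^-_{l,n}F_{n-1}\preceq(1-\gamma)\Omega_{l,n-1}. \tag{3}$$

**Remark 1.** The $\kappa$ in Theorem 4 of AH describes a band, and for linear models their $1-\rho_{\rm loc}$ is a margin. Their condition therefore requires a margin $\gamma>1-1/\kappa=2s/(1+s)$. With the particular a priori bounds displayed in that theorem, the condition never holds. Both facts are checked in Appendix B.6. The proof in AH works for any valid pair of bounds, and we compare with this more favourable reading.

## 3. Divergence With Individually Observable Nodes

For $f>1$, $0<\mu<1$ and $h\ne0$, the *mirror network* has two nodes and

$$F=\begin{bmatrix}f&0\\0&f/\mu\end{bmatrix},\qquad H_1=[\,h\ \ 1\,],\qquad H_2=[\,-h\ \ 1\,],\qquad [c_{j,l}]=\frac12\begin{bmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{bmatrix}.$$

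Each node samples periodically, starting at tick $0$. The two periods may differ.

**Theorem 1.** *Each node of the mirror network is observable from its own samples. Nevertheless:*

*(i) for every sequence of local gains, the noise-free error recursion has the solution*
$$e_{1,n}=f^n[\,1\ \ {-\mu h}\,]^\top,\qquad e_{2,n}=f^n[\,1\ \ \mu h\,]^\top;$$

*(ii) for every $P_0\succ0$ and all noise covariances allowed by Assumption 1, the filter of Section 2 satisfies $\sum_l\mathsf E|x_n-\hat x_{l,n}|^2\ge cf^{2n}$ for some $c>0$ and all $n\ge1$.*

Prediction moves each node's error into the kernel of that node's sensor, so the update does not see it. Averaging then restores the original direction. The same network is stable with no communication, and also with the information mean. Since the weights are primitive and part (i) covers all gains, Theorem 1 of Talebi et al. (2021) cannot hold as stated.

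## 4. Performance Analysis

We now quantify how much contraction prevents divergence. The proofs are in Appendix B.

### 4.1. The exact threshold for a given spread

**Theorem 2.** *Let $\gamma,s\in(0,1)$ and let $m\ge1$ be an integer.*

*(i) Suppose the filter has margin $\gamma$ and spread $s$. Let $\sigma(k,n)$ count the sampling ticks in $(k,n]$. For all sufficiently large $k$ and all $n\ge k$,*
$$W_n\le(1-\gamma)^{n-k}(1-s^2)^{-1-\sigma(k,n)}\,W_k. \tag{4}$$
*In particular, the filter is stable if sampling ticks are at least $m$ apart and $(1-\gamma)^m<1-s^2$.*

*(ii) If $(1-\gamma)^m>1-s^2$, some mirror network with margin $\gamma$ and spread $s$ diverges. Both of its nodes sample every $m$ ticks, and its $Q_n$ is $m$-periodic.*

For $m=1$ the critical margin is exactly $s^2$, and the examples are time-invariant.

**Remark 2.** Refining the base grid adds fusion steps between samples, and (4) charges nothing for them. If $s$ and the contraction per sampling period stay fixed, the condition of Theorem 2 is unchanged. Any fixed positive requirement on the per-tick margin eventually fails. For the $3\!:\!2$ schedule of AH, four ticks in six are sampling ticks, so $(1-\gamma)^3<(1-s^2)^2$ suffices.

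The per-tick bound extends to nonlinear models.

**Corollary 1.** *Consider the unscented Algorithm 3 of AH with the diffusion mean, and write $\tilde\psi$ and $\tilde x$ for its local and fused errors. Suppose that, from some fixed tick on, it almost surely has spread $s$ and satisfies $\Omega_{l,n}\succeq pI$ with $p>0$. Suppose also that the following expectations are finite and satisfy*
$$\mathsf E\,\tilde\psi_{j,n}^\top\Omega^+_{j,n}\tilde\psi_{j,n}\le\rho\,\mathsf E\,\tilde x_{j,n-1}^\top\Omega_{j,n-1}\tilde x_{j,n-1}+c_0 \tag{5}$$
*for constants $\rho$ and $c_0$. If $\rho<1-s^2$, the error is exponentially bounded in mean square.*

In the proof of their Theorem 4, AH establish (5) with $\rho=\rho_{\rm loc}$ under their linearization-coherence condition. Thus $\kappa\rho_{\rm loc}<1$ can be replaced by $\rho_{\rm loc}(\kappa+1)^2/(4\kappa)<1$.

### 4.2. The cubic law for a given band

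The extremal networks of Theorem 2 have small $\mu$, so each prediction erases almost all information in one direction. A narrow band rules this out, and the order of the answer changes.

**Theorem 3.** *Let $s\in(0,1)$.*

*(i) A filter with band $s$ and margin $\gamma>40s^3$ is stable. This holds for every state dimension, graph, choice of weights and sampling schedule.*

*(ii) Some time-invariant mirror network with band $s$ and margin $s^3/20$ diverges.*

By part (ii), no $\kappa>1$ is small enough to guarantee stability by itself.

Part (i) needs a multi-step argument, because a single fusion can amplify the squared error by $(1-s^2)^{-1}$. Fusion uses up the disagreement between covariances. Within a narrow band, that disagreement is rebuilt either slowly or through measurements that also reduce the error. We show that a whole window of about $1/(4s)$ ticks amplifies the squared error by at most $1+8s^2$ when $s<1/40$. The constants are not optimized, and part (i) improves on Theorem 2 only in that range.

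### 4.3. When no contraction condition is needed

**Theorem 4.** *Let the state be scalar.*

*(i) A filter with band $s\le1/5$, that is $\kappa\le3/2$, is stable. If it has margin $\gamma$, then $W_n\le\frac{32}{27}(1-\gamma)^{n-k}W_k$ for all sufficiently large $k$ and all $n\ge k$.*

*(ii) For every $s\in(1/5,1)$, some time-invariant two-node network with band $s$ diverges.*

The weights are *common* if $c_{j,l}=c_j$ for all $l$, in which case the graph is complete. Define

$$\gamma_c(s)=\begin{cases}0,&s\le1/3,\\ (3s-1)^2(3s+5)/32,&s>1/3.\end{cases}$$

**Theorem 5.** *Let the weights be common and let $s\in(0,1)$.*

*(i) In any dimension, a filter with band $s$ and margin $\gamma>\gamma_c(s)$ is stable. In particular, $\kappa\le2$ suffices.*

*(ii) If $0<\gamma<\gamma_c(s)$, some time-invariant scalar two-node network with band $s$ and margin $\gamma$ diverges.*

## 5. Comparison of the Conditions

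Table 1 collects the results. For comparison, the condition of AH requires band $s$ and $\gamma>2s/(1+s)$.

**Table 1.** Worst-case behaviour of the diffusion mean for linear models under Assumption 1.

| Class | Always stable if | A divergent example exists if |
|---|---|---|
| Spread $s$, sampling ticks at least $m$ apart | $(1-\gamma)^m<1-s^2$ | $(1-\gamma)^m>1-s^2$ |
| Band $s$ | $\gamma>\min\{s^2,40s^3\}$ | $\gamma\le s^3/20$ |
| Band $s$, scalar state | $s\le1/5$ | $s>1/5$ and $\gamma$ is small enough |
| Band $s$, common weights | $\gamma>\gamma_c(s)$ | $\gamma<\gamma_c(s)$ |

Divergence within a band with $\kappa\le3/2$ thus needs at least two state dimensions and weights that differ between nodes. The mirror network has the smallest size that allows both.

## 6. Numerical Illustration

The following values are evaluations of the construction in Lemma 3. Take $m=1$, $b=\mu=1/2$ and $\tau=0.1$. Then

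$$f^2\approx1.1435,\qquad h\approx0.5106,\qquad R_1=R_2\approx1.2464,\qquad Q=0.1F^2 .$$

The fused information matrices converge to matrices with eigenvalues $3/4$ and $5/4$. In the limit, each node therefore reports a variance of at most $4/3$ in every direction. The true mean-square error grows at least like $1.14^n$.

The limiting spread is $1/2$ and the limiting margin is about $0.07$. At this spread, Theorem 2 gives divergent examples for every margin below $1/4$ and none above it. The factor $\kappa=3$ would demand a margin above $2/3$.

## 7. Conclusion

The diffusion mean needs a contraction–mixing condition, even when every node is observable. For linear models with no invisible subspace, the necessary margin is much smaller than the first-order one previously required. It is exactly $s^2$ for a given spread and of order $s^3$ for a given band. It vanishes for scalar states up to $\kappa=3/2$ and for common weights up to $\kappa=2$. We have not determined the constant in the cubic law or the equality case of Theorem 2. For nonlinear models, we prove only Corollary 1.

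## Appendix A. Auxiliary Lemmas

The first lemma combines the matrix Kantorovich inequality (Marshall and Olkin, 1990) with Cauchy–Schwarz.

**Lemma 1.** *Let $M\succ0$ and $(1-s)M\preceq\Omega_j\preceq(1+s)M$. For a probability vector $\pi$, put $\Omega=\sum_j\pi_j\Omega_j$ and $e=\sum_j\pi_je_j$. Then*
$$e^\top\Omega e\le(1-s^2)^{-1}\sum_j\pi_je_j^\top\Omega_je_j .$$

*Proof.* By congruence, take $M=I$. On $[1-s,1+s]$ we have $(1-s^2)/x\le2-x\le1/x$. Hence

$$(1-s^2)\sum_j\pi_j\Omega_j^{-1}\preceq2I-\Omega\preceq\Omega^{-1}.$$

Now put $v=\Omega e$ in $(v^\top e)^2\le(\sum_j\pi_jv^\top\Omega_j^{-1}v)(\sum_j\pi_je_j^\top\Omega_je_j)$. ∎

Our examples are built from periodic solutions of (1). The next lemma transfers their properties to the filter started from a common prior. For periodic models, convergence is also proved by Hu et al. (2025).

**Lemma 2.** *Let $P^*$ be a solution of (1) with margin $\gamma$, and let $P$ be any other positive definite solution. There are $t_n\to1$ such that $t_n^{-1}P^*\preceq P\preceq t_nP^*$ at every node and every stage of tick $n$. Consequently $P$ has every margin below $\gamma$, and every spread or band strictly above one of $P^*$.*

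*Proof.* Start at a tick beyond which the margin holds. Choose $t\ge1$ for which the comparison holds at the predicted stage. Adding $J$ and averaging information matrices preserve it. At the next prediction,

$$P^-\preceq tP^{*-}-(t-1)Q\preceq\big((1-\gamma)t+\gamma\big)P^{*-},$$
$$P^-\succeq t^{-1}P^{*-}+(1-t^{-1})Q\succeq\big((1-\gamma)t^{-1}+\gamma\big)P^{*-}.$$

By convexity of $1/x$, the comparison now holds with $t'=1+(1-\gamma)(t-1)$. Iterate. ∎

**Lemma 3.** *Let $b,\mu\in(0,1)$, $\tau>0$ and $m\ge1$. Put*
$$\underline\omega=1-\mu b,\qquad\bar\omega=1+\mu b,\qquad g=\frac{1-\mu^{2m}b^2}{1-b^2},$$
*and suppose $(1+\tau\bar\omega)^m<g$. Then there is a mirror network, sampled every $m$ ticks and with $m$-periodic $Q_n\succ0$, for which (1) has an $m$-periodic solution with spread $b$ and margin $\tau\underline\omega/(1+\tau\underline\omega)$. If $m=1$, all information matrices of this solution lie between $(\mu^2\underline\omega/g)I$ and $(1+b)I$.*

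*Proof.* Let $X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $Z=\operatorname{diag}(1,-1)$. The matrices of node 2 will be those of node 1 conjugated by $Z$. Fusion then acts at node 1 by the order-preserving linear map

$$S\mapsto\bar S=\tfrac{1+\mu}2S+\tfrac{1-\mu}2ZSZ,$$

which multiplies the off-diagonal entries by $\mu$.

*One period in normalized coordinates.* Start from $S_0=I+bX$. Given $S_k=\alpha_k(I+t_kX)$, define

$$S_{k+1}=\big(\bar S_k^{-1}+\tau\alpha_k^{-1}I\big)^{-1}.$$

This matrix has the eigenvectors of $X$ and the eigenvalues $\alpha_k\phi(1\pm\mu t_k)$, where $\phi(x)=x/(1+\tau x)$. The function $\phi$ increases, while $\phi(x)/x\le1$ decreases. Thus $S_{k+1}=\alpha_{k+1}(I+t_{k+1}X)$ with $0<\alpha_{k+1}\le\alpha_k$ and $0<t_{k+1}\le\mu t_k$.

Moreover, $\bar S_k/(1+\tau\bar\omega)\preceq S_{k+1}\preceq\bar S_k/(1+\tau\underline\omega)$. By induction,

$$\frac{I+\mu^mbX}{(1+\tau\bar\omega)^m}\preceq S_m\preceq\frac{I+\mu^mbX}{(1+\tau\underline\omega)^m}. \tag{6}$$

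*Choice of plant and sensors.* Let $\Lambda=\operatorname{diag}(1,\mu^m)$. Direct calculation gives

$$gS_0-\Lambda(I+\mu^mbX)\Lambda=(g-\mu^{2m})\begin{bmatrix}b^2&b\\b&1\end{bmatrix},$$

which is positive semidefinite and singular. Hence $g=\lambda_{\max}\big(S_0^{-1}\Lambda(I+\mu^mbX)\Lambda\big)$. Define $f>0$ by $f^{2m}=\lambda_{\max}(S_0^{-1}\Lambda S_m\Lambda)$. Then (6) gives

$$1<\frac g{(1+\tau\bar\omega)^m}\le f^{2m}\le\frac g{(1+\tau\underline\omega)^m}. \tag{7}$$

The matrix $J=S_0-f^{-2m}\Lambda S_m\Lambda$ is positive semidefinite and singular. Its off-diagonal entry $b-f^{-2m}\mu^m\alpha_mt_m$ is positive. Hence $J=r^{-1}[\,h\ \ 1\,]^\top[\,h\ \ 1\,]$ for some $r,h>0$. Take the mirror network with these $f,\mu,h$ and with $R_1=R_2=r$. Its information increments are $J$ and $ZJZ$.

*Verification.* For $0\le k<m$, put $Q_k=\tau\alpha_k^{-1}F^{2k+2}$ and $\Omega^+_{1,k}=F^{-k}S_kF^{-k}$. Extend both periodically. Since $F$ commutes with $Z$, fusion and prediction give

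$$P^-_{1,k+1}=F^{k+1}\big(\bar S_k^{-1}+\tau\alpha_k^{-1}I\big)F^{k+1}=F^{k+1}S_{k+1}^{-1}F^{k+1}.$$

This verifies (1) between samples. At tick $m$ we have $F^{-m}=f^{-m}\Lambda$, so $\Omega^-_{1,m}+J=S_0$ and the period closes.

The spread is $b$, with $M_k=\alpha_kF^{-2k}$, because $t_k\le b$. The margin follows from $\bar S_k^{-1}\preceq(\alpha_k\underline\omega)^{-1}I$.

Finally, let $m=1$. By (7),

$$\Omega^-_1=f^{-2}\Lambda S_1\Lambda\succeq\frac{\mu^2\underline\omega}{f^2(1+\tau\underline\omega)}I\succeq\frac{\mu^2\underline\omega}gI .$$

Also $\Omega_1^-\preceq\Omega_1^+\preceq(1+b)I$. The same bounds hold at node 2, and fusion preserves them. ∎

## Appendix B. Proofs of the Theorems

### B.1. Proof of Theorem 1

For every period $T\ge1$, the matrix $F^T$ is diagonal with distinct entries, and $H_l$ has no zero entry. Hence $(F^T,H_l)$ is observable. This also gives the Gramian bound in Assumption 1.

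Put $u_1=[\,1\ \ {-h}\,]^\top$ and $u_2=[\,1\ \ h\,]^\top$. The vectors in (i) satisfy $Fe_{l,n-1}=f^nu_l$, and $H_lu_l=0$. Every update $I-KH_l$ therefore leaves the predicted error unchanged. Averaging multiplies the second coordinates of $u_1$ and $u_2$ by $\mu$, which gives $e_{l,n}$. This proves (i).

For (ii), the gains $K_l$ at tick $0$ are positive multiples of $P_0H_l^\top$, so they are linearly independent. Consider the two predicted errors at tick $1$. The measurement noises contribute $-\mu F(K_1\nu_{1,0}-K_2\nu_{2,0})$ to their difference, while $w_0$ is added to both. The linear map from $(\nu_{1,0},\nu_{2,0},w_0)$ to the stacked error is thus onto $\mathbb R^4$.

The stacked error covariance is therefore positive definite, and dominates $c'uu^\top$ for some $c'>0$, where $u=(u_1,u_2)$. Later noises are independent of this error and add positive semidefinite terms. Propagating $c'uu^\top$ by (i) and taking traces proves (ii). ∎

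### B.2. Proofs of Theorem 2 and Corollary 1

*Upper bound.* Put $W_n^+=\max_l(e^+_{l,n})^\top\Omega^+_{l,n}e^+_{l,n}$. Since $\Omega^-P^+\Omega^-\preceq\Omega^-$, (2) and (3) give

$$W_n^+\le(1-\gamma)W_{n-1}. \tag{8}$$

Suppose $n\ge k$ and $(k,n]$ contains no sampling tick. Let $\pi$ be column $l$ of the matrix power $[c_{i,j}]^{n-k+1}$. Iterating (2) and (3) gives

$$e_{l,n}=\Phi_{n,k}\sum_j\pi_je^+_{j,k},\qquad \Phi_{n,k}^\top\Omega_{l,n}\Phi_{n,k}\preceq(1-\gamma)^{n-k}\sum_j\pi_j\Omega^+_{j,k}.$$

The same relations hold for the fused quantities at tick $k$, with the matrix power $n-k$. The fused matrices also lie between $(1-s)M_k$ and $(1+s)M_k$. Lemma 1 therefore yields

$$W_n\le\frac{(1-\gamma)^{n-k}}{1-s^2}\min\{W_k^+,W_k\}. \tag{9}$$

For a general interval $(k,n]$, use (8) at each sampling tick and (9) on each of the $1+\sigma(k,n)$ stretches that these ticks delimit. This gives (4). If sampling ticks are at least $m$ apart, then $\sigma(k,n)\le1+(n-k)/m$, and the stability claim follows.

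*Lower bound.* Since $(1-\gamma)^m>1-s^2$, we can choose $b\in(0,s)$ and $\tau>0$ with

$$\frac\tau{1+\tau}>\gamma,\qquad(1+\tau)^m<\frac1{1-b^2}.$$

As $\mu\to0$, we have $\underline\omega,\bar\omega\to1$ and $g\to(1-b^2)^{-1}$. For small $\mu$, Lemma 3 thus gives a solution with spread $b<s$ and margin above $\gamma$. By Lemma 2, the filter started from any common prior has spread $s$ and margin $\gamma$. It diverges by Theorem 1. ∎

*Corollary 1.* Apply Lemma 1 pathwise to the fusion step, take expectations, and use (5). The quantity $V_n=\max_l\mathsf E\,\tilde x_{l,n}^\top\Omega_{l,n}\tilde x_{l,n}$ then satisfies $V_n\le(\rho V_{n-1}+c_0)/(1-s^2)$. Iterate, and use $\Omega_{l,n}\succeq pI$. ∎

### B.3. Proof of Theorem 3

*Lower bound.* In Lemma 3 take $m=1$, $b=s/2$ and $\mu^2=1-b$. Choose $\tau$ so that $\tau\underline\omega=b^3/(1+b)^2$. Since $\bar\omega/\underline\omega<(1+b)/(1-b)$,

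$$\tau\bar\omega<\frac{b^3}{1-b^2}=g-1,$$

so the lemma applies. As $b<1/2$, the margin is $b^3/((1+b)^2+b^3)>s^3/19$.

Using $g\le(1-b^2)^{-1}$ and $\underline\omega\ge1-b$, the ratio of the information bounds is at most $(1-b)^{-3}$. This is strictly below $\kappa$, because

$$(1-s/2)^3(1+s)-(1-s)=\tfrac s8(4-6s+5s^2-s^3)\ge\tfrac s8(4-6s+4s^2)>0 .$$

Lemma 2 and Theorem 1 now give (ii).

*Upper bound.* If $s\ge1/40$, then $\gamma>s^2$ and Theorem 2 applies. Assume $s<1/40$. Rescale the state so that, for large $n$, all three covariances in (1) lie between $(1-s)I$ and $(1+s)I$. Put

$$T=\lfloor1/(4s)\rfloor,\qquad L=sT\in(9/40,\,1/4],\qquad\theta=\kappa^{T/2}\le e^{L/(1-s^2)}\le1.3 .$$

We prove that, for all large $n$,

$$W_n\le(1+8s^2)(1-\gamma)^TW_{n-T}. \tag{10}$$

Since $\gamma T>9s^2$, the factor in (10) is below $e^{-s^2}$. The one-step maps in (2) are uniformly bounded, so stability follows.

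*Step 1: a backward random walk.* We use the standard representation of repeated averaging by a Markov chain on the nodes. Fix $l$ and $n$. Let $\ell_0=l$, and let $\ell_{k+1}=j$ with probability $c_{j,\ell_k}$. All expectations in this proof refer to this chain, and $\mathsf E_k$ conditions on $\ell_0,\dots,\ell_k$. Within this proof, write

$$P_k=P_{\ell_k,n-k},\qquad P_k^\pm=P^\pm_{\ell_{k+1},n-k},\qquad J_k=J_{\ell_{k+1},n-k},\qquad A_k=\frac{F_{n-k-1}}{\sqrt{1-\gamma}} .$$

The matrices $A_k$ are deterministic. By (1) and the margin,

$$\mathsf E_k\Omega_k^+=\Omega_k,\qquad P_k^-=(1-\gamma)A_kP_{k+1}A_k^\top+Q_{n-k-1}\succeq A_kP_{k+1}A_k^\top. \tag{11}$$

In particular $\|A_k\|^2\le\kappa$. For a deterministic unit vector $v_0$, define

$$d_k=J_kP_k^+v_k,\qquad v_{k+1}=A_k^\top(v_k-d_k),\qquad\mathcal E_k=\mathsf E\,v_k^\top P_kv_k .$$

The vector $v_k$ depends only on $\ell_0,\dots,\ell_k$, and $v_k-d_k=\Omega_k^-P_k^+v_k$. Iterating (2) therefore gives

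$$v_0^\top e_{l,n}=(1-\gamma)^{T/2}\,\mathsf E\,v_T^\top e_{\ell_T,n-T}.$$

By Cauchy–Schwarz, $(v_0^\top e_{l,n})^2\le(1-\gamma)^T\mathcal E_TW_{n-T}$. For $v_0$ parallel to $\Omega_{l,n}e_{l,n}$, the left side equals $\mathcal E_0\,e_{l,n}^\top\Omega_{l,n}e_{l,n}$. It thus suffices to prove $\mathcal E_T\le(1+8s^2)\mathcal E_0$.

*Step 2: energy balance.* The band gives $0\preceq J_k\preceq\frac{2s}{1-s^2}I$. By (11),

$$v_{k+1}^\top P_{k+1}v_{k+1}\le v_k^\top P_k^+\Omega_k^-P_k^+v_k=v_k^\top P_k^+v_k-v_k^\top P_k^+J_kP_k^+v_k\le v_k^\top P_k^+v_k-\frac{1-s^2}{2s}|d_k|^2 .$$

Put $\hat P_k=\mathsf E_kP_k^+$, $B_k=\hat P_k-P_k$ and $D=\sum_{k<T}\|d_k\|_2$. Take expectations, sum, and use $\sum_k\|d_k\|_2^2\ge D^2/T$:

$$\mathcal E_T-\mathcal E_0\le\sum_{k<T}\mathsf E\,v_k^\top B_kv_k-\frac{1-s^2}{2L}D^2. \tag{12}$$

Operator convexity of the inverse gives $B_k\succeq0$. Expanding $(\hat P_k-P_k)\Omega_k(\hat P_k-P_k)\succeq0$ gives

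$$B_k\preceq\hat P_k\Omega_k\hat P_k-\hat P_k=\mathsf E_k\big[(P_k^+-\hat P_k)\Omega_k^+(P_k^+-\hat P_k)\big].$$

Since $\mathsf E_k(P_k^+-\hat P_k)^2\preceq\mathsf E_k(P_k^+-I)^2\preceq s^2I$, we obtain

$$0\preceq B_k\preceq\frac{\mathsf E_k(P_k^+-\hat P_k)^2}{1-s}\preceq\frac{s^2}{1-s}I. \tag{13}$$

*Step 3: the total disagreement in a window.* Define deterministic vectors by $a_0=v_0$ and $a_{k+1}=A_k^\top a_k$. For $k\le T$,

$$|a_k|\le\theta,\qquad\|v_k-a_k\|_2\le\theta D. \tag{14}$$

Any random matrix $P$ between $(1-s)I$ and $(1+s)I$ satisfies $\operatorname{Var}(Pa_k)\le s^2\theta^2$. For two such matrices, the triangle inequality for standard deviations gives

$$|\operatorname{Var}(Pa_k)-\operatorname{Var}(P'a_k)|\le2s\theta\,\|(P-P')a_k\|_2. \tag{15}$$

Put $Y_k=\operatorname{Var}(P_ka_k)$. By the law of total variance,

$$\xi_k:=\mathsf E|(P_k^+-\hat P_k)a_k|^2=\operatorname{Var}(P_k^+a_k)-\operatorname{Var}(\hat P_ka_k).$$

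We estimate the three stages of a tick separately. For fusion, (13) and (15) give

$$\operatorname{Var}(\hat P_ka_k)\ge Y_k-\frac{2s^3\theta^2}{1-s}.$$

For the update, $(P_k^--P_k^+)v_k=P_k^-d_k$ and $\|P_k^--P_k^+\|\le2s$. Hence (14) and (15) give

$$\operatorname{Var}(P_k^+a_k)\le\operatorname{Var}(P_k^-a_k)+2s\theta\big((1+s)\|d_k\|_2+2s\theta D\big).$$

For the prediction, (11) shows that $P_k^-a_k$ and $(1-\gamma)A_kP_{k+1}a_{k+1}$ differ by a deterministic vector. Hence

$$\operatorname{Var}(P_k^-a_k)\le\kappa Y_{k+1}\le Y_{k+1}+\frac{2s^3\theta^2}{1-s}.$$

Combine the three estimates and sum over $k$. The terms $Y_k$ telescope and $Y_T\le s^2\theta^2$, so

$$\sum_{k<T}\xi_k\le s^2\theta^2\Big(1+\frac{4L}{1-s}\Big)+2s\theta(1+s+2L\theta)D. \tag{16}$$

*Step 4: conclusion.* Write $v_k=a_k+(v_k-a_k)$. By (13) and (14),

$$\mathsf E\,v_k^\top B_kv_k\le\frac{\xi_k+s^2\theta^2(2D+D^2)}{1-s}.$$

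Substituting this and (16) into (12) gives

$$\mathcal E_T-\mathcal E_0\le\frac{s^2\theta^2\big(1+\frac{4L}{1-s}\big)+2s\theta(1+s+3L\theta)D+sL\theta^2D^2}{1-s}-\frac{1-s^2}{2L}D^2 .$$

For $s<1/40$, $L\le1/4$ and $\theta\le1.3$, the right side is at most

$$3.6s^2+5.4sD-1.9D^2\le7.5s^2 .$$

Since $\mathcal E_0\ge39/40$, we get $\mathcal E_T\le(1+8s^2)\mathcal E_0$. This proves (10). ∎

### B.4. Proof of Theorem 4

*Upper bound.* On the convex cone $\mathcal C=\{(x,z):0<z\le x\le3z/2\}$, define

$$\varphi(x,z)=z^{-1/2}(3-x/z).$$

This function is positive on $\mathcal C$ and affine in $x$. On $\mathcal C$ it also satisfies

$$\partial_x(x\varphi)=z^{-1/2}(3-2x/z)\ge0,\qquad\partial_z\varphi=\tfrac32z^{-3/2}(x/z-1)\ge0. \tag{17}$$

At each stage of each sufficiently late tick, let $z=\min_l\Omega_l$ and $U=\max_l|e_l|/\varphi(\Omega_l,z)$, using the errors and information values of that stage. The band places every $(\Omega_l,z)$ in $\mathcal C$.

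In the update, $\Omega_l^+e_l^+=\Omega_l^-e_l^-$, where $e_l^-$ is the predicted error. Neither $\Omega_l$ nor $z$ decreases. By (17), $x\varphi$ is nondecreasing along the segment from $(\Omega_l^-,z^-)$ to $(\Omega_l^+,z^+)$. Hence $U$ does not increase.

In the fusion step, $z\ge z^+$ and $(\Omega_l,z^+)\in\mathcal C$. Therefore

$$\sum_jc_{j,l}\varphi(\Omega_j^+,z^+)=\varphi(\Omega_l,z^+)\le\varphi(\Omega_l,z),$$

and again $U$ does not increase.

The prediction applies the increasing map $x\mapsto x/(F^2+Qx)$ at every node, so $\Omega_l^-/z^-\le\Omega_l/z$. Inequality (3) at a minimizing node gives $F^2z^-\le(1-\gamma)z$. Hence

$$|F|\,\varphi(\Omega_l,z)\le\sqrt{1-\gamma}\;\varphi(\Omega_l^-,z^-).$$

Thus $U^2$ contracts by $1-\gamma$ per tick. With $r=x/z\in[1,3/2]$, we have $x\varphi^2=r(3-r)^2\in[27/8,4]$. So $\frac{27}8U^2\le W\le4U^2$ at the fused stage, which proves (i).

*Lower bound.* Choose $\lambda\in(3/2,\kappa)$ and small $\delta,\varepsilon,q>0$ with $\delta+\varepsilon<1$. Take $c_{2,1}=\delta$ and $c_{1,2}=\varepsilon$. We construct a stationary solution of (1) with $\Omega_1^+=\lambda$ and $\Omega_2^+=1$. Its fused values are

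$$\Omega_1=\lambda-\delta(\lambda-1)\ >\ \Omega_2=1+\varepsilon(\lambda-1).$$

Put $Q=q$ and $F=\sqrt{(1-q)\Omega_2}$. Then $\Omega_2^-=1$ and

$$\Omega_1^-=\big(q+(1-q)\Omega_2/\Omega_1\big)^{-1}\in(1,\lambda).$$

The choices $J_1=\lambda-\Omega_1^->0$ and $J_2=0$ close the recursion. All information values lie in $[1,\lambda]$, and the margin is $q$. Assumption 1 holds because node 1 belongs to both neighbourhoods.

With $\eta=\Omega_1^-/\lambda$, the matrix of (2) is

$$A=F\begin{bmatrix}(1-\delta)\eta&\delta\\ \varepsilon\eta&1-\varepsilon\end{bmatrix},$$

and

$$\det(I-A)=\big(1-F(1-\delta)\eta\big)\big(1-F(1-\varepsilon)\big)-F^2\delta\varepsilon\eta .$$

At $q=\varepsilon=0$ we have $F=1$ and $\eta=\eta_0:=1-\delta(\lambda-1)/\lambda$, and the determinant vanishes. Its derivative in $\varepsilon$ there is

$$\big(1-(1-\delta)\eta_0\big)\frac{3-\lambda}2-\delta\eta_0=-\delta\,\frac{(2\lambda-3)(\lambda-1)}{2\lambda}+O(\delta^2).$$

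Choose $\delta$, then $\varepsilon$, then $q$ sufficiently small. Then $\det(I-A)<0$, so the entrywise positive matrix $A$ has Perron root $\varrho>1$.

By Lemma 2, the filter started from a common prior has band $s$, and its error matrices converge to $A$. Fix $t\in(1/\varrho,1)$. From some tick on, these matrices dominate $tA$ entrywise. The process noise of such a tick enters both errors with positive coefficients. Its contribution to their variances therefore grows at least like $(t\varrho)^{2n}$. Independent contributions add, so the filter diverges. ∎

### B.5. Proof of Theorem 5

With common weights, all nodes share their fused and predicted quantities. Fix a late tick and choose coordinates in which $\Omega^-=I$. The band gives $I\preceq\Omega_j^+\preceq\kappa I$.

Put $G=\sum_jc_jP_j^+$, whose eigenvalues lie in $[1/\kappa,1]$. The fused error is $Ge^-$, where $e^-$ is the predicted error. Since $x+\kappa/x\le\kappa+1$ on $[1,\kappa]$, the fused information satisfies $\Omega\preceq(\kappa+1)I-\kappa G$. Together with (3), this gives

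$$W_n\le\Gamma(1-\gamma)W_{n-1},\qquad\Gamma=\max_{1/\kappa\le y\le1}y^2(\kappa+1-\kappa y).$$

For $y>0$, the cubic increases up to $y_*=2(\kappa+1)/(3\kappa)$ and decreases afterwards. If $\kappa\le2$, then $y_*\ge1$ and $\Gamma=1$. If $\kappa>2$, then $y_*\in(1/\kappa,1)$ and

$$\frac1\Gamma=\frac{27\kappa^2}{4(\kappa+1)^3}=\frac{27}{32}(1-s)(1+s)^2=1-\gamma_c(s).$$

This proves (i).

For (ii), we have $\kappa>2$. Take a scalar state with $P_0=1$, $J_1=\kappa-1$ and $J_2=0$. Choose $c_1\in(0,1)$ with $c_1/\kappa+1-c_1=y_*$. When $P^-=1$, the fused information is $\Omega=\kappa+1-\kappa y_*$.

Put $Q=\gamma$ and $F^2=(1-\gamma)\Omega$. Then $P^-=1$ at every tick, so the filter has band $s$ and margin $\gamma$. At each tick the predicted error is multiplied by $Fy_*$ and receives independent noise. Since $(Fy_*)^2=(1-\gamma)\Gamma>1$, the filter diverges. ∎

### B.6. Verification of Remark 1

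Here we use the notation of Assumption 1 and Theorems 1, 3 and 4 of AH.

Their definitions give $\rho_{\rm loc}\ge r_0\ge(1+\underline q\,\underline p/\bar f^2)^{-1}$. Also $FPF^\top\preceq\bar f^2(\underline q\,\underline p)^{-1}Q$. Hence $FPF^\top\preceq\rho_{\rm loc}P^-$, so $1-\rho_{\rm loc}$ is a margin.

Their a priori constants are

$$\bar p_3=\frac1{\underline q}+\frac{\bar h^2}{\underline r},\qquad\alpha_3=\frac1{1+\bar p_3\bar q\check f^2},\qquad\underline p_3=\underline c(\alpha_3\underline c)^{N-1}\beta,\qquad\underline p_L=\frac{\alpha_3\underline p_3}{\bar f^2}.$$

The Gramian bound forces $\beta\le|\mathcal N_l|(\bar h^2/\underline r)(1+\check f^2)^{N-1}$. Also $\underline c\,|\mathcal N_l|\le1$ and $\alpha_3\le(1+\check f^2)^{-1}$. Hence $\underline p_3\le\bar h^2/\underline r$.

Since $\bar f\check f\ge1$, we have $\underline p_L\le\underline p_3/(\bar p_3\underline q)$. With $x=\underline q\bar h^2/\underline r$, it follows that

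$$\kappa\ge\bar p_3/\underline p_L\ge(1+x)^2/x\ge4 .$$

As $\rho_{\rm loc}>1/2$, these constants always give $\kappa\rho_{\rm loc}>2$. ∎

## References

Abooshahab, M.A., Hovd, M., 2026. Multi-rate distributed unscented Kalman filtering under collective detectability. arXiv:2608.10921.

Battistelli, G., Chisci, L., 2014. Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability. *Automatica* 50, 707–718.

Cattivelli, F.S., Sayed, A.H., 2010. Diffusion strategies for distributed Kalman filtering and smoothing. *IEEE Transactions on Automatic Control* 55, 2069–2084.

Doostmohammadian, M., Shamsi, M., Zayyani, H., Meskin, N., Rabiee, H.R., Pequito, S., Khan, U.A., 2026. Distributed algorithms for filtering, estimation, and fault detection over cyber-physical-systems: A tutorial and survey. arXiv:2609.29640.

Hu, Z., Chen, B., Sun, C., Yu, L., 2025. Covariance-intersection-based distributed Kalman filtering: Stability problems revisited. arXiv:2504.05681.

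Marshall, A.W., Olkin, I., 1990. Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae* 40, 89–93.

Matei, I., Baras, J.S., 2012. Consensus-based linear distributed filtering. *Automatica* 48, 1776–1782.

Talebi, S.P., Werner, S., Gupta, V., Huang, Y.-F., 2021. On stability and convergence of distributed filters. arXiv:2102.11250.
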